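\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Move}{\textnormal{\textsc{Move}}}
\newcommand{\Try}{\textnormal{\textsc{Try}}}
\DeclareMathOperator{\var}{var}

\title{Optimal Randomized Navigation in Three and More Dimensions\\ via Robustification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robot has to reach a target at distance $n$ among unknown axis-parallel boxes, which it discovers by touch. In three dimensions, the optimal deterministic competitive ratio for this classical problem has been known to be $\Theta(n^{2/3})$ since the 1990s. We show that the optimal randomized ratio is $\Theta(\sqrt n)$. More generally, it is $\Theta(n^{(d-2)/(d-1)})$ in every fixed dimension $d\ge3$, whether the target is a wall or a point. The bounds match up to constant factors. The algorithm comes from a robustification scheme that takes a search routine which works only when the optimal path is almost straight and extends it to paths that wander further. We also consider a robot that is given an untrusted prediction of the route. We obtain tight bounds in terms of the tolerance of the prediction while keeping the optimal worst-case guarantee.
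\end{abstract}

\section{Introduction}

A robot without a map pays for information by moving. Two basic tasks of this kind are \emph{exploration}, where it must visit everything, and \emph{navigation}, where it must reach a target whose position it knows. For the exploration of graphs, Eberle, Lindermayr, Megow, N\"olke and Schl\"oter~\cite{ELMNS} showed how to \emph{robustify} an algorithm that is good only on special inputs by interleaving it with a safe one. They closed with the long-standing question of whether general graphs can be explored with a constant competitive ratio. Balig\'acs, Coester and Zbysi\'nski~\cite{BCZ} have recently answered it affirmatively. In this paper we turn to navigation, where we use a form of robustification to find the optimal worst-case ratio itself.

We work in the model of Papadimitriou and Yannakakis~\cite{PY} and of Blum, Raghavan and Schieber~\cite{BRS}. A \emph{scene} is a family of pairwise disjoint, open, axis-parallel boxes in $\R^d$, all of whose sides have length at least~$1$. A point is \emph{free} if it lies in no box. In particular, the boundary of every box is free, so one can pass between boxes that touch. A point robot starts at a free point $s$ and must reach a target at Euclidean distance $n\ge1$ along a free path. The target is either a free point or a \emph{wall}, that is, a hyperplane orthogonal to a coordinate axis. The robot knows the target and its own position. About the scene it learns only which axis directions are blocked at its current position.

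Let $\opt$ be the length of a shortest free path from $s$ to the target. The \emph{competitive ratio} of a randomized algorithm, as a function of $n$, is the supremum over all scenes of its expected path length divided by $\opt$. The scene is fixed before the algorithm makes its random choices. Throughout, constants in asymptotic notation depend only on~$d$.

Deterministic algorithms are well understood. Their optimal ratio is $\Theta(\sqrt n)$ in the plane~\cite{PY,BRS} and $\Theta(n^{2/3})$ in three dimensions~\cite{BRS}. Blum, Raghavan and Schieber asked whether randomization can beat the deterministic lower bound. Berman, Blum, Fiat, Karloff, Ros\'en and Saks~\cite{BBFKRS} showed that it can in the plane, with a ratio of $O(n^{4/9}\log n)$. For $d\ge3$, we know of no published randomized algorithm that improves on deterministic ones.

\subsection{Our results}

We determine the randomized competitive ratio in every dimension $d\ge3$. Set
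\[
D=d-1\qquad\text{and}\qquad a=1-\frac1D=\frac{d-2}{d-1}.
\]

\begin{theorem}\label{thm:main}
For every $d\ge3$, the optimal randomized competitive ratio for navigation among axis-parallel boxes in $\R^d$ is $\Theta(n^{a})$, both for wall targets and for point targets. In particular, it is $\Theta(\sqrt n)$ in three dimensions.
\end{theorem}

The lower bound holds even if the robot learns a whole box upon touching it. It hides a straight tunnel in a stack of plates, and its proof is short. The substance of the theorem is the upper bound: finding and following an arbitrary winding path costs only a constant factor more than finding a straight tunnel.

To see the difficulty, let $d=3$ and suppose that $\opt$ is known. We can afford a detour of about $\opt/\sqrt n$ per unit of progress. The cross-section in which the optimal path lies consists of about $n$ cells of this size, and a single sweep through them uses up the whole budget. Meanwhile, the optimal path may change cells $\sqrt n$ times. It may also do so just as the robot arrives, because the obstacles influence when the robot arrives.

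Our main tool is a robustification scheme (Theorem~\ref{thm:scheme}). It combines a fragile routine, which works only where the optimal path barely moves sideways, with a safe routine for shorter distances. The fragile routine is tried at random places. The safe routine extends the trials that succeed and carries the robot through the stretches where trials cannot succeed. The safe routine will be our own algorithm, used recursively, so even a constant-factor loss on it would accumulate. The scheme avoids this: the constant of the safe routine enters its guarantee with a coefficient that can be made arbitrarily small.

Our second result concerns predictions. Suppose that the robot starts at the origin and that the wall is $\{x=n\}$. For each of $\lceil 2n\rceil$ equally spaced hyperplanes parallel to the wall, the robot is given a predicted crossing point. It also chooses a tolerance $\lambda>0$. A free path to the wall \emph{fits} the prediction if it first meets each of these hyperplanes within distance $\lambda$ of the predicted point, in the maximum norm.

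\begin{theorem}\label{thm:pred}
For every $d\ge 3$ and $\lambda>0$, there is a randomized algorithm that reaches the wall with expected path length $O(n^a\cdot\opt)$ for every prediction. If a free path of length $L$ fits the prediction, then its expected path length is also
\[
O\big((1+n\lambda/L)^{a}\cdot L\big).
\]
This bound is optimal up to a constant factor for every order of magnitude of $n\lambda/L$ between $1$ and $n$.
\end{theorem}

Thus the ratio is constant when a shortest path fits the prediction with $\lambda=O(\opt/n)$, and the guarantee degrades gradually to that of Theorem~\ref{thm:main} as the tolerance grows.

\subsection{Further related work}

Several of our elementary tools come from~\cite{BRS}: sliding along obstacles, sweeping a grid while staying at each grid point for as long as this gives progress, and reducing a point target to a wall followed by a planar \emph{room problem}. Lemma~\ref{lem:room} is a simple version of their room algorithm, which we prove in the form that we need. Bar-Eli, Berman, Fiat and Yan~\cite{BBFY} found the optimal deterministic ratio $\Theta(\log n)$ for square rooms.

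Karloff, Rabani and Ravid~\cite{KRR} showed that the randomized ratio in the plane is unbounded; see also~\cite{BKRS}. Berman and Karpinski~\cite{BK} gave a randomized $O(n^{3/4})$-competitive algorithm for reaching a wall among convex obstacles in the plane. Blum and Chalasani~\cite{BC} studied repeated trips through one planar scene. Brown Kramer and Sabalka~\cite{BKS} considered robots of positive size among general obstacles in higher dimensions.

Combining online algorithms by alternating between them with growing budgets is standard~\cite{ABM,ELMNS}. Our scheme shares its purpose with that of~\cite{ELMNS}, but has a different mechanism and analysis. Starting many cheap random trials and giving more resources to the successful ones is reminiscent of Hyperband~\cite{Hyperband}. The requirements on algorithms with untrusted predictions go back to~\cite{LV,PSK}. Our proofs are self-contained.

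\section{A robustification scheme for navigation}\label{sec:scheme}

Write points as $(x,y)$ with $x\in\R$ and $y\in\R^D$, and call $y$ the \emph{lateral position}. In this section the robot starts at the origin and stops as soon as it reaches the wall $\{x=n\}$. It never decreases $x$, so we only have to account for its lateral movement. We write $\|\cdot\|$ for the maximum norm on $\R^D$ and $B(y,r)$ for the closed ball in this norm.

For $0<\rho\le r$, the \emph{$\rho$-net} of $B(y,r)$ consists of the centers of its subdivision into $\lceil r/\rho\rceil^D$ equal cubes. It has at least $r/\rho$ and at most $(2r/\rho)^D$ points, and every point of $B(y,r)$ is within $\rho$ of one of them. We order it so that consecutive points are at distance at most $2\rho$.

\subsection{Gates, tasks and routines}

Let $m=\lceil 2n\rceil$ and $x_i=in/m$. The \emph{stage} of the robot is the largest $i$ with $x_i\le x$. For the analysis, fix a free \emph{reference path} from the origin to the wall, and let $L$ be its length. For $1\le i\le m$, the \emph{gate} $z_i$ is the lateral position at which this path first meets $\{x=x_i\}$. The robot does not know the gates.

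An interval $I\subseteq\{1,\dots,m\}$ is \emph{passed} once the stage is at least $\max I$. Its \emph{variation} is
\[
\var(I)=\sum_{i,\,i+1\in I}\|z_{i+1}-z_i\|.
\]
We have $\|z_i\|\le L$ and $\var(\{1,\dots,m\})\le L$. By cutting greedily, we can partition any interval $I$ into at most $1+\var(I)/\rho$ intervals of variation at most $\rho$ each. We call them the \emph{$\rho$-pieces} of $I$.

\begin{lemma}\label{lem:ops}
A robot at stage $t<m$ and lateral position $y$ can perform the following operations without decreasing $x$.
\begin{itemize}
\item $\Move(y')$ has \emph{price} $\|y'-y\|$ and changes the lateral position to $y'$.
\item $\Try(\rho)$ has \emph{price} $\rho$ and ends at lateral position $y$. If $\|z_{t+1}-y\|\le\rho$, it increases the stage.
\end{itemize}
The lateral distance traveled in an operation is at most $4D$ times its price.
\end{lemma}

\begin{proof}
For $\Move$, adjust the lateral coordinates one at a time. Whenever a box is in the way, slide along its face in the positive $x$-direction to the end of that face, and resume.

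For $\Try$, walk in the positive $x$-direction towards $x_{t+1}$. Suppose that a box $(x',x'')\times Q$ stops the robot at $x'<x_{t+1}$. Then $y\in Q$ and $x''\ge x'+1>x_{t+1}$. As $(x_{t+1},z_{t+1})$ is free, $z_{t+1}\notin Q$. So if $\|z_{t+1}-y\|\le\rho$, one of the $2D$ lateral axis directions leads from $y$ to the boundary of $Q$ within distance $\rho$. Test each direction up to distance $\rho$ by walking on the face of the box and returning. If the boundary is found, follow the side of the box to $x_{t+1}$ and perform $\Move(y)$.
\end{proof}

Either operation may increase the stage by an amount that the robot does not control. The rest of this section uses only that the stage never decreases and that $\Try$ has the stated guarantee. Any further increases may depend arbitrarily on the past.

A \emph{task of size $N$}, for real $N\ge1$, is a triple $(I,y,r)$ consisting of an interval $I$ with at most $N$ elements, a center $y\in\R^D$ and a radius $r>0$. It is \emph{$\sigma$-calm} if
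\[
z_i\in B(y,r)\ \text{ for all } i\in I\qquad\text{and}\qquad \var(I)\le rN^{-\sigma}.
\]
A $0$-calm task is called \emph{valid}.

A \emph{$(\sigma,\beta)$-routine of size $N$} is a randomized procedure built from the two operations. It receives a task $(I,y,r)$ of size $N$ and is started at lateral position $y$, at any stage $t\ge\min I-1$. It must satisfy two conditions.
\begin{itemize}
\item It always pays a total price of at most $\beta N^a r$ and ends at lateral position $y$.
\item If the task is $\sigma$-calm, then $I$ is passed at its end with probability at least $1/2$, whatever happened before its start.
\end{itemize}
Running a routine $k$ times on the same $\sigma$-calm task reduces the failure probability to $2^{-k}$. Our goal is a $(0,O(1))$-routine of every size. We begin with two deterministic routines, one expensive and one fragile.

\begin{lemma}\label{lem:sweep}
There is a constant $\beta_0\ge1$ such that, for every $N\ge1$, there are a $(0,N)$-routine and a $(\frac12,\beta_0)$-routine of size $N$.
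\end{lemma}

\begin{proof}
The first routine performs $\Try(r)$ exactly $|I|$ times.

For the second, let $\rho=rN^{-1/D}$ and visit the at most $2^DN$ points of the $\rho$-net of $B(y,r)$ in order. At each point, repeat $\Try(2\rho)$ until $I$ is passed or the operation fails to increase the stage. Then return to $y$. There are at most $N+2^DN$ operations $\Try$, so the price is $O(N\rho+r)=O(N^ar)$. If the task is $\frac12$-calm, then $\var(I)\le\rho$ because $D\ge2$. Hence some net point is within $2\rho$ of all gates of $I$, and $I$ is passed when the robot leaves this point.
\end{proof}

\subsection{The robustification scheme}

Let $\eps=1/(25D)$. The scheme weakens the calmness that a routine requires.

\begin{theorem}\label{thm:scheme}
There is a constant $\kappa\ge1$, depending only on $d$, with the following property. Let $G\ge3$, $N\ge G^{72}$, $\beta,C\ge1$ and $(\sigma',\sigma)\in\{(\frac12,\frac16),(\frac16,0)\}$. Suppose that we have a $(\sigma',\beta)$-routine $\cA$ of size $GN^{1/D}$ and a $(0,C)$-routine $\cB$ of every size up to $N/G$. Then there is a
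\[
\big(\sigma,\ \kappa(G^2\beta+G^{-\eps}C)\big)\text{-routine of size }N.
\]
\end{theorem}

Let $(I,y,r)$ be the given task. We measure lateral distances and prices in units of $r$, so that $r=1$. The scheme works at the scales
\[
\tau_j=2^jGN^{1/D},\qquad j=0,\dots,J,
\]
where $J\ge0$ is the largest index with $\tau_J\le N/G$. Put $u_j=N/\tau_j$. Then
\begin{equation}\label{eq:u}
u_j=\frac{N^a}{2^jG}\ \ge\ 2^{J-j}G\qquad\text{and}\qquad \tau_J>\frac N{2G}.
\end{equation}
For a stage $t$, let $I_j(t)=\{t+1,\dots,t+\lfloor\tau_j\rfloor\}\cap I$. Tasks on this interval are always regarded as having size $\tau_j$. The remaining parameters are
\begin{align*}
w&=N^{-a/D}, & v_0&=w\,\tau_0^{-\sigma'}, & v_j&=u_j^{-0.7}\quad(j\ge1),\\
\rho_j&=u_j^{-0.7/d}, & p_j&=\frac{u_j^{0.71}}{GN^a}, & k_j&=3+\min\{j,J-j\}.
\end{align*}
Summing geometric series gives $\sum_jp_j\le3/G^2<1/2$ and $\sum_j2^{-k_j}\le1/2$.

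The scheme, given in Algorithm~\ref{alg:scheme}, proceeds in \emph{rounds} of two kinds. An \emph{attempt} guesses the next gate up to distance $w$ and runs $\cA$ there. For as long as it succeeds, it continues with $\cB$ on intervals of doubling length. A \emph{$j$-rescue} makes one step of a coarse sweep at scale $\tau_j$. Each of these sweeps keeps its place between rounds.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{The robustification scheme on a task $(I,y,1)$.}\label{alg:scheme}
for each $j$, place pointer $j$ on the first point of the $\rho_j$-net of $B(y,1)$\;
\While{$I$ is not passed}{
 $t\gets$ current stage\;
 draw index $j\in\{0,\dots,J\}$ with probability $p_j$, and no index otherwise\;
 \eIf(\tcp*[f]{attempt}){no index was drawn}{
  draw $y'$ uniformly from the $w$-net of $B(y,1)$ and $\Move(y')$\;
  run $\cA$ on $(I_0(t),y',2w)$\label{ln:probe}\;
  \For{$j=1,\dots,J$}{
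   \If{$I_{j-1}(t)$ is passed and $I$ is not}{
    run $\cB$ on $(I_j(t),y',w+v_j)$, $k_j$ times\label{ln:extend}\;
   }
  }
 }(\tcp*[f]{$j$-rescue}){
  let $y'$ be the point under pointer $j$ and $\Move(y')$\;
  run $\cB$ on $(I_j(t),y',2\rho_j)$, $\lceil\log_2u_j\rceil$ times\label{ln:narrow}\;
  \If{$I_j(t)$ is not passed}{
   advance pointer $j$ cyclically\;
   \If{pointer $j$ is back on the first point}{
    $\Move(y)$ and run $\cB$ on $(I_j(t),y,1)$, $\lceil\log_2u_j\rceil$ times\label{ln:wide}\;
   }
  }
 }
}
\end{algorithm}

For the analysis, assume that the task is $\sigma$-calm. Call a stage $t$ \emph{$j$-rough} if $\var(I_j(t))>v_j$, and \emph{smooth} if it is not $j$-rough for any $j$. Attempts will handle the smooth stages and $j$-rescues the $j$-rough ones, although the robot cannot tell which is which. We first check that
\begin{equation}\label{eq:rough}
\var(I)/v_j\le u_j^{0.7}\qquad\text{for } j=0,\dots,J.
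\end{equation}
For $j\ge1$ this holds because $\var(I)\le1$. For $j=0$ we have
\[
\frac{\var(I)}{v_0\,u_0^{0.7}}\ \le\ G^{\sigma'+0.7}\,N^{\sigma'/D-\sigma-a(0.7-1/D)}\ \le\ G^{1.2}\,N^{\sigma'/2-\sigma-1/10}\ =\ G^{1.2}N^{-1/60}\ \le\ 1.
\]
Here we used $D\ge2$ and $a\ge1/2$. The equality holds for both choices of $(\sigma',\sigma)$.

We will repeatedly use the following consequence of linearity of expectation. Consider trials whose occurrence is determined by the past. If each produces a certain event with conditional probability at least $p$, then the expected number of trials is at most $1/p$ times the expected number of events.

\begin{lemma}\label{lem:rescue}
The expected number of $j$-rescues that start at a $j$-rough stage is $O(u_j^{0.7})$.
\end{lemma}

\begin{proof}
Say that a $j$-rescue \emph{succeeds} if $I_j(t)$ is passed after Line~\ref{ln:narrow}, and that it \emph{fails} otherwise. Successful $j$-rescues have disjoint intervals $I_j(t)$. By~\eqref{eq:rough}, at most $u_j^{0.7}$ of them start at a $j$-rough stage. It remains to count the failed $j$-rescues, and we count them at all stages.

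A \emph{call} is one execution of Line~\ref{ln:narrow} or Line~\ref{ln:wide} at scale $j$, including its repetitions. An \emph{error} is a call on a valid task that leaves $I_j(t)$ unpassed. A call on a valid task is an error with conditional probability at most $1/u_j$. The calls that end with $I_j(t)$ passed have disjoint intervals, and all of these except possibly the last have at least $\tau_j/2$ elements. So there are at most $2u_j+1$ such calls. The expected number of calls on valid tasks is therefore at most $(2u_j+1)/(1-1/u_j)$. Since $u_j\ge3$, the expected number of errors is at most $(2u_j+1)/(u_j-1)\le4$.

Group the $j$-rescues into \emph{cycles}, each ending with an execution of Line~\ref{ln:wide}. Consider a complete cycle without errors. Let $t$ be the stage at which its first rescue starts, and let $S$ be the $\rho_j$-piece of $I$ that contains $t+1$. We claim that $S$ is passed by the end of the cycle.

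Some point of the $\rho_j$-net is within $2\rho_j$ of all gates of $S$. During the cycle a rescue fails at this point, say starting from stage $t_1\ge t$. As there is no error, its task is not valid. Thus $I_j(t_1)\not\subseteq S$, which means that $\max I_j(t_1)>\max S$. The last rescue of the cycle starts at a stage $t_2\ge t_1$. Its task in Line~\ref{ln:wide} is valid, so $I_j(t_2)$ is passed, and hence so is $S$.

It follows that there are at most $1+1/\rho_j$ complete cycles without errors, and $O(1/\rho_j)$ cycles in expectation. Each cycle contains at most $(2/\rho_j)^D$ failed rescues. Their expected number is thus $O(\rho_j^{-d})=O(u_j^{0.7})$.
\end{proof}

\begin{lemma}\label{lem:rounds}
The expected number of rounds is $O(GN^a)$.
\end{lemma}

\begin{proof}
Consider a round that starts at a smooth stage $t$. With probability at least $1/2$ it is an attempt. The $w$-net has at most $2^DN^a$ points, and $z_{t+1}$ is determined before $y'$ is drawn. So the attempt has $\|y'-z_{t+1}\|\le w$ with probability at least $2^{-D}N^{-a}$.

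In this case, smoothness and $v_0\le w$ imply that the task in Line~\ref{ln:probe} is $\sigma'$-calm and that all tasks in Line~\ref{ln:extend} are valid. Hence $I_J(t)$ is passed with probability at least $\frac12(1-\sum_j2^{-k_j})\ge\frac14$. When that happens, either $I$ is passed or the stage has grown by at least $\lfloor\tau_J\rfloor\ge N/(4G)$. It can therefore happen at most $4G+1$ times. So the expected number of rounds that start at smooth stages is $O(GN^a)$.

A round that starts at a $j$-rough stage is a $j$-rescue with probability $p_j$. By Lemma~\ref{lem:rescue}, the expected number of such rounds is
\[
O(u_j^{0.7}/p_j)=O(GN^au_j^{-0.01}).
\]
By~\eqref{eq:u}, the sum over $j$ is $O(GN^a)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scheme}]
We bound the expected price of Algorithm~\ref{alg:scheme} on a $\sigma$-calm task in three parts.

\emph{Moves and runs of $\cA$.} The scheme itself makes at most two moves per round, both within $B(y,1)$. A run of $\cA$ has price at most $2w\beta\tau_0^a=2\beta G^a$. By Lemma~\ref{lem:rounds}, the expected total is $O(G^2\beta N^a)$.

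\emph{Runs of $\cB$ in attempts.} We charge these to the progress already made. The price of Line~\ref{ln:extend} for index $j$ is at most
\[
k_jC\tau_j^a(w+v_j)=C\tau_jN^{-1/D}\cdot k_j\,u_j^{1/D}(w+v_j).
\]
By~\eqref{eq:u}, we have $u_j^{1/D}w=(2^jG)^{-1/D}$ and $u_j^{1/D}v_j\le(2^{J-j}G)^{-1/5}$. Since $k_j$ is at most both $3+j$ and $3+J-j$, the price is $O(CG^{-\eps}N^{-1/D}\tau_j)$.

Let $j$ be the last index for which a given attempt executes Line~\ref{ln:extend}. As the $\tau_j$ grow geometrically, the same bound holds for all executions of this line in the attempt together. Before the last execution, $I_{j-1}(t)$ was passed and $I$ was not. Thus $I_{j-1}(t)$ has $\lfloor\tau_{j-1}\rfloor\ge\tau_j/4$ elements, all passed during this round. These sets are disjoint for different rounds, and $|I|\le N$. The total price is therefore $O(CG^{-\eps}N^{-1/D}\cdot N)=O(CG^{-\eps}N^a)$.

\emph{Runs of $\cB$ in rescues.} By Lemma~\ref{lem:rounds}, the expected number of $j$-rescues is $p_j\cdot O(GN^a)=O(u_j^{0.71})$. Line~\ref{ln:narrow} has price $O(C\tau_j^a\rho_j\log u_j)$. The runs in Line~\ref{ln:wide} have price $O(C\tau_j^a\log u_j)$, but they occur once per complete cycle, and a complete cycle has at least $1/\rho_j$ rescues. The expected total at scale $j$ is thus
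\[
O\big(CN^a\,u_j^{\,0.71-0.7/d-a}\log u_j\big).
\]
The exponent of $u_j$ is $-7/300$ for $d=3$. It is below $-0.1$ for $d=4$, and below $0.71-0.75$ for $d\ge5$. In all cases it is less than $-1/50$, so the expression is $O(CN^au_j^{-1/50})$. By~\eqref{eq:u} and $\eps\le1/50$, the sum over $j$ is $O(CG^{-\eps}N^a)$.

Altogether, the expected price is at most $P=\frac{\kappa}{4}(G^2\beta+G^{-\eps}C)N^a$ for a suitable constant $\kappa$. To obtain a routine, stop the algorithm when $I$ is passed or when the next operation would raise the total price above $2P$. Then perform $\Move(y)$, which at most doubles the price. This procedure pays at most $4P$ on every task. On a $\sigma$-calm task it passes $I$ with probability at least $1/2$, by Markov's inequality.
\end{proof}

\subsection{Using the scheme as its own safe routine}

Two applications of the scheme lead from the sweep of Lemma~\ref{lem:sweep} to a routine for all valid tasks. Both use the routine under construction, at smaller sizes, in the role of $\cB$.

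\begin{theorem}\label{thm:routine}
There is a constant $C$, depending only on $d$, such that a $(0,C)$-routine of size $N$ exists for every $N\ge1$.
\end{theorem}

\begin{proof}
Choose $G_2\ge3$ with $\kappa G_2^{-\eps}\le\frac13$, and then $G_1\ge G_2$ with $\kappa^2G_2^2G_1^{-\eps}\le\frac13$. Let
\[
N_0=G_1^{72D}\qquad\text{and}\qquad C=\max\{N_0,\ 3\kappa^2G_1^2G_2^2\beta_0\}.
\]
For $N\le N_0$, the first routine of Lemma~\ref{lem:sweep} suffices. Let $N>N_0$, and assume inductively that the claim holds for all sizes up to $N/3$.

The size $N'=G_2N^{1/D}$ satisfies $G_1^{72}\le N'\le N$. Apply Theorem~\ref{thm:scheme} with parameter $G_1$ and size $N'$ to the second routine of Lemma~\ref{lem:sweep}. This gives a $(\frac16,\beta_1)$-routine of size $N'$ with $\beta_1=\kappa(G_1^2\beta_0+G_1^{-\eps}C)$. Now apply Theorem~\ref{thm:scheme} to this routine, with parameter $G_2$ and size $N$. We obtain a $(0,\beta_2)$-routine of size $N$ with
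\[
\beta_2=\kappa^2G_2^2G_1^2\beta_0+\kappa^2G_2^2G_1^{-\eps}C+\kappa G_2^{-\eps}C\le C.\qedhere
\]
\end{proof}

\section{Online navigation with and without predictions}

We now derive the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:pred}.

\subsection{Reaching a wall}\label{sec:wall}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main} for walls]
Work in phases $r=n,2n,4n,\dots$. In phase $r$, run the routine of Theorem~\ref{thm:routine} twice on the task $(\{1,\dots,m\},0,r)$ of size $m$. Take a shortest path as the reference path. Then the task is valid once $r\ge\opt$, and each such phase reaches the wall with probability at least $3/4$. Let $R$ be the radius of the last phase. Since $\opt\ge n$,
\[
\E[R]\le2\,\opt\sum_{i\ge0}2^i4^{-i}=4\,\opt.
\]
The robot travels $n$ in the $x$-direction and $O(m^aR)$ laterally. Its expected path length is therefore $O(n^a\cdot\opt)$.
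\end{proof}

\subsection{Reaching a point}

To reach a point, the robot first reaches a wall through it and then solves a planar problem. A \emph{staircase} is a free axis-parallel path in the plane that is nondecreasing in both coordinates. The proof of the next lemma follows the room-shrinking method of~\cite{BRS}. Note that the rectangles may have arbitrarily small height.

\begin{lemma}\label{lem:room}
Consider a locally finite family of disjoint open axis-parallel rectangles in the plane, each of width at least $1$ and possibly of infinite height, such that the origin is free. Suppose that the robot stands on a known staircase from $(-X_0,0)$ to $(0,H_0)$, where $0\le X_0\le n$. Then it can reach the origin with path length $O(\sqrt n\,(n+H_0))$ without leaving $[-X_0,0]\times[0,H_0]$.
\end{lemma}

\begin{proof}
Let $\Delta=H_0/\sqrt n$. The robot maintains a staircase $\Gamma$ from $(-X,0)$ to $(0,H)$. If $X=0$ or $H=0$, then the origin is an endpoint of $\Gamma$ and we are done. Otherwise, let $\xi=\min\{0,-X+\sqrt n\}$ and $h=\max\{0,H-\Delta\}$. We show how to find, with path length $O(n+H_0)$, a new staircase in which neither $X$ nor $H$ has grown, and in which $X\le-\xi$ or $H\le h$. At most $2\lceil\sqrt n\rceil$ repetitions then suffice.

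Call a point of $[-X,0]\times[0,H]$ \emph{inner} if some point of $\Gamma$ lies weakly above and to the left of it. Suppose that a rectangle stops a rightward move at an inner point with negative abscissa. Since $\Gamma$ is monotone and free, it passes above this rectangle. So the upper left corner of the rectangle is inner. By symmetry, the same conclusion holds when a rectangle stops a downward move at an inner point of positive height.

\emph{Step 1.} Follow $\Gamma$ to height $h$, and walk to the right at this height until the abscissa is at least $\xi$. When a rectangle is in the way, climb over it and descend to height $h$. Its top has height at most $H$, so this adds at most $2\Delta$ to the path. At most $\sqrt n+1$ rectangles are met, because they have width at least~$1$. If the robot reaches abscissa $0$ on top of a rectangle that extends further, then the bottom of that rectangle has nonnegative height, because the origin is free. In this case the robot turns back and follows the bottom side to abscissa $0$. Either way, it arrives in $[\xi,0]\times[0,h]$.

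\emph{Step 2.} Walk down, sliding to the right when blocked, until a coordinate axis is reached.

\emph{Step 3.} From the horizontal axis, walk to the right, sliding up when blocked, until the vertical axis is reached. From the vertical axis, walk down, sliding to the left when blocked, until the horizontal axis is reached. In both cases the walk visits only inner points, so it traces a staircase as required.

Each of the three steps has length $O(n+H_0)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main} for points]
As long as the robot differs from the target in at least two coordinates, it moves towards the target in one of them, and slides towards the target in another when blocked. After a path of length at most $\sqrt d\,n$, it differs in at most one coordinate. The distance to the target has not grown, and the length of a shortest path to it is $O(\opt)$. If the distance is now less than $1$, no box fits in between and the robot walks straight. Otherwise, we rename the coordinates and the distance so that the robot is at the origin and the target is $(n,0)$. Call $\R\times\{0\}$ the \emph{axis}.

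Run the algorithm of Section~\ref{sec:wall} for the wall $\{x=n\}$, with two changes in phase $r$. First, replace every lateral position by its coordinatewise projection onto $B(0,r)$, and every $\Try(\rho)$ by $\Try(\min\{\rho,2r\})$. This increases no price. When $r\ge\opt$, all gates lie in $B(0,r)$, so the guarantee of $\Try$ is preserved. Second, whenever operations of total price at least $r$ have been performed since the start of the phase or the last detour, insert a \emph{detour}: perform $\Move(0)$ and move back to the previous lateral position. Detours at most triple the price and can only increase the stage. Thus the analysis is unchanged. The robot reaches the wall with path length $O(n^aR)$, where $R\ge n$ and $\E[R]=O(\opt)$.

Let $\pi$ be the part of its path after its last visit to the axis. Every operation has price at most $2R$, so the detours ensure that the lateral length $H_0$ of $\pi$ is $O(R)$. Let $\varphi\colon[0,H_0]\to\R^D$ be the lateral projection of $\pi$, parametrized by arc length, and extend it to $\R$ by its values at the endpoints. Consider the map
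\[
\R^2\to\R^d,\qquad (x,h)\mapsto(n+x,\varphi(h)).
\]
It does not increase lengths, and it sends the origin to the target. The preimage of a box $(x',x'')\times Q$ is $(x'-n,x''-n)\times\varphi^{-1}(Q)$, a finite union of disjoint open rectangles of width at least $1$. Different boxes have disjoint preimages. The robot knows $\varphi$, so it can simulate a robot in this planar scene. There, $\pi$ corresponds to a staircase from $(-X_0,0)$ to $(0,H_0)$ with $X_0\le n$. By Lemma~\ref{lem:room}, the robot reaches the target with additional path length $O(\sqrt n\,R)$. This is $O(n^aR)$ because $a\ge1/2$.
\end{proof}

\subsection{Navigation with untrusted predictions}

Let $\hat z_1,\dots,\hat z_m$ be the predicted lateral positions on the hyperplanes $\{x=x_i\}$. A path fits the prediction exactly if its gates satisfy $\|z_i-\hat z_i\|\le\lambda$ for all $i$.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:pred}]
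We first describe an algorithm that trusts the prediction. It keeps a \emph{level} $\tau$, initially $1$. In a step that starts at stage $t$, it performs $\Move(\hat z_{t+1})$ and runs the routine of size $\tau$ from Theorem~\ref{thm:routine} twice on the task
\[
\big(\{t+1,\dots,\min\{t+\tau,m\}\},\ \hat z_{t+1},\ 2\lambda\big).
\]
If the interval is passed, the step \emph{succeeds} and $\tau$ is doubled. Otherwise the step \emph{fails}, and $\tau$ is halved unless it is $1$.

Suppose that a path of length $L\ge\lambda$ fits the prediction, and take it as the reference path. Let $q\le2L/\lambda$ be the number of $\lambda$-pieces of $\{1,\dots,m\}$. A task whose interval lies within one piece is valid. In particular, no step fails at level $1$, where the routine is a single $\Try(2\lambda)$.

Give a step at level $\tau$ the weight $\tau^a$. Let $S$ be the total weight of the successful steps. Let $F$ and $F'$ be the total weights of the failed steps with valid and with invalid tasks, respectively. There are at most $m$ successes and the level never exceeds $2m$, so $S$ is bounded. Between two successes at level $\tau$ there is a failure at level $2\tau$. Hence
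\[
S\le F+F'+O(m^a).
\]
A step with a valid task fails with conditional probability at most $1/4$, so $\E[F]\le\E[S]/3$.

Before the first failure at level $\tau$, and between any two such failures, there is a success at level $\tau/2$. So there are at most $2m/\tau$ failures at level $\tau$, and they start at stages at least $\tau/2$ apart. The interval of an invalid task contains the last index of a piece, and each such index lies in the intervals of at most two failures at level $\tau$. Summing over the powers of two and using $0<a<1$, we get
\[
F'\le\sum_\tau\min\{2q,\,2m/\tau\}\,\tau^a=O(q^{1-a}m^a).
\]
Together, these bounds give $\E[S+F+F']=O(q^{1-a}m^a)$. The routines have price $O(\lambda)$ per unit of weight. The moves between predicted points have price at most $2\lambda$ per step, plus $O(L)$ in total. Since $L\ge n$, the expected path length is
\[
O(L+\lambda q^{1-a}m^a)=O\big((1+n\lambda/L)^aL\big).
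\]

Finally, alternate between this algorithm and that of Section~\ref{sec:wall} with length budgets $n,2n,4n,\dots$. When a budget is exhausted, the robot retraces its path to the start. Each algorithm reuses its random choices from its previous turns. The total path length is within a constant factor of the smaller of the two individual lengths. This gives the first bound for every prediction, and the second when $L\ge\lambda$. When $L<\lambda$, the second bound follows from the first.
\end{proof}

\section{Lower bounds}

One construction gives the lower bounds in both theorems.

\begin{lemma}\label{lem:lower}
Let $k\ge d$ and $q\ge1$ be integers, and let $n\ge kq$. There is a distribution over scenes with the following properties.
\begin{enumerate}
\item[(i)] Every scene has a free path from the origin to $(n,0)$ of length $O(qnk^{1/D})$ whose lateral position always has norm $O(nk^{1/D})$.
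\item[(ii)] Every algorithm needs expected path length $\Omega(qnk)$ to reach $\{x=n\}$, even if it learns every box that it touches.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K=2dn$. For $0\le i<kq$, \emph{layer} $i$ consists of the boxes $(i,i+1)\times Q$, where $Q$ ranges over the open cells of the grid
\[
K\mathbb Z^D+2n\,(i\bmod d)\,(1,\dots,1).
\]
Each coordinate of a point $y\in\R^D$ is at distance less than $n$ from the grid values of at most one of the $d$ shifts. There are only $d-1$ coordinates. So among any $d$ consecutive layers there is one in which $y$ has distance at least $n$ from all cell boundaries. Consequently, every free path across $d$ consecutive layers has length at least $n$.

Group the layers into $q$ \emph{blocks} of $k$ consecutive layers. Crossing a block requires length at least $n\lfloor k/d\rfloor$, which exceeds $\ell=nk/(4d)$. Let
\[
Z=(n,0,\dots,0)+3K\,\{1,\dots,\lceil k^{1/D}\rceil\}^D\subseteq\R^D,
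\]
so that $|Z|\ge k$. For each block independently, choose $z\in Z$ uniformly. Split every box of the block whose cross-section contains $z$ along the hyperplane on which the first lateral coordinate equals that of $z$. This coordinate is an odd multiple of $n$, so both parts have lateral sides at least $n$. The split opens a straight tunnel through the block at lateral position $z$. All hyperplanes $\{x=i\}$ with integer $i$ are free, so the tunnels can be joined to a path as in~(i).

For~(ii), we may fix the random choices of the algorithm. Consider one block and fix the tunnels of all the others. The \emph{zone} of $z\in Z$ is the set of points with lateral position in $B(z,K)$. It contains the closures of all boxes that are split for $z$, and different zones are at distance at least $K$.

Run the algorithm in the scene in which this block has no tunnel. Consider its path for length $\ell$ after it first arrives at the front of the block. This part of the path does not cross the block, and it meets at most $1+\ell/K\le k/2$ zones. With probability at least $1/2$, the zone of the actual tunnel is not among them. In that case the algorithm makes the same observations and the same moves in the actual scene. So the expected length between its first arrivals at the front and at the back of the block is at least $\ell/2$. Summing over the blocks proves~(ii).
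\end{proof}

The scenes can be made finite by deleting all boxes at distance more than $n^2$ from the axis, since reaching them already costs at least $qnk$.

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:main} and~\ref{thm:pred}]
For Theorem~\ref{thm:main}, take $q=1$ and $k=\lfloor n\rfloor$. For both the wall $\{x=n\}$ and the point $(n,0)$, we have $\opt=O(n^{1+1/D})$. Every algorithm has expected path length $\Omega(n^2)$ on some scene of the distribution. Its ratio is therefore $\Omega(n^{1-1/D})=\Omega(n^a)$.

For Theorem~\ref{thm:pred}, take $n=kq$ and predict $\hat z_i=0$ for all $i$. By~(i), there are $\lambda=\Theta(nk^{1/D})$ and $L=\Theta(q\lambda)$ such that every scene has a fitting path of length at most $L$. Then $n\lambda/L=\Theta(k)$ and $(1+n\lambda/L)^aL=\Theta(qnk)$, which matches~(ii).
\end{proof}

\section{Conclusion}

We have determined the randomized competitive ratio of navigation among axis-parallel boxes in every dimension $d\ge3$, up to a constant factor. In three dimensions, randomization lowers the ratio from $\Theta(n^{2/3})$ to $\Theta(\sqrt n)$. The upper bound rests on a robustification scheme that uses its safe routine so sparingly that it can supply this routine itself. The same principle may help in other online problems where a recursive algorithm loses a constant factor per level.

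We have not tried to optimize the constants, which are very large. The argument needs at least two lateral dimensions and does not apply to the plane. It would be interesting to know the optimal ratio among general convex obstacles in three dimensions, and to know how much of Theorem~\ref{thm:pred} survives when no tolerance is chosen in advance.

\end{document}
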